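\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[top=1.3in,bottom=1.2in,left=1.1in,right=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\B}{\mathfrak{B}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}

\title[Rates guaranteed by basis smoothness]{On the worst-case convergence rates that basis smoothness guarantees in convex and non-convex sparsity regularization}
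\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anzengruber, Hofmann and Ramlau (2013 {\sl Inverse Problems} {\bf 29} 125002) derived convergence rates for $\ell^q$-regularization, $0<q\le1$, of non-sparse solutions from the smoothness of the orthonormal basis. We ask which rates smoothness actually guarantees. For an arbitrary bounded injective linear operator we consider the worst case over all bases whose $k$-th element lies in the span of the first $2k$ elements of a given basis. The solution has prescribed non-increasing coefficients satisfying a mild regularity condition, and the error is measured in norm and penalty. We prove upper and lower bounds in terms of one approximate range condition. The lower bounds hold for every regularization parameter. The two bounds are of the same order if the coefficients decay like a power or if the range constants are doubling. It follows that, for power decay, non-convex penalties never improve the order of the worst-case $\ell^1$-error, whatever the operator. For fast decay the ranking can be reversed. We locate the transition for finitely smoothing convolution operators and bases of step functions, and we give a severely ill-posed problem in which every $q<1$ yields a H\"older rate while $q=1$ yields none.
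\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Since the work of Daubechies, Defrise and De Mol \cite{DDD04}, $\ell^q$-penalties have been a standard means of stabilizing ill-posed equations. For sparse solutions their convergence rates are well understood, both for $q=1$ (cf.~\cite{GHS11}) and for $0<q<1$ (cf.~\cite{BL09,Gra09,Gra10}). For non-sparse solutions, Burger, Flemming and Hofmann \cite{BFH13} obtained rates for $q=1$ when every basis element belongs to the range of the adjoint of the forward operator. Anzengruber, Hofmann and Ramlau \cite{AHR13} showed by means of Gelfand triples that this range condition expresses smoothness of the basis, and they carried the rates over to $q<1$. Their results raise two questions. How smooth must a basis be in order to guarantee a given rate? And does a non-convex penalty help or harm when the solution is not sparse? The bounds in \cite{AHR13} deteriorate as $q$ decreases, but they are only upper bounds.

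Subsequent work has concentrated on $q=1$. The range condition was relaxed in \cite{FH15,FHV16}, and Flemming and Gerth \cite{FG18} proved that the relaxed condition holds for all injective weak*-to-weak continuous operators. Their argument gives no bound on the constants which determine the rate. Optimal rates, and in part converse results, were obtained by Hohage and Miller \cite{HM19,MH21} under two-sided estimates of the operator by a weighted $\ell^2$-norm of the coefficients; see \cite{RBHR26} for a statistical counterpart. For linear operators such estimates imply the range condition. The exponents $q=1$ and $q<1$ have been compared for random matrices in compressed sensing, for example in \cite{ZMWWL17}. We are not aware of matching bounds that apply to general ill-posed operators and to bases of arbitrary smoothness.

We answer both questions in the following sense. Given any orthonormal basis $\{u_k\}$, every orthonormal basis $\{v_k\}$ with $v_k\in\spn\{u_1,\dots,u_{2k}\}$ inherits its smoothness. A rate is guaranteed by smoothness if it holds for all these bases. After fixing the setting in Section~\ref{sec:preli}, we bound the worst-case error over this class from above and below in Section~\ref{sec:main}. The operator is only assumed to be linear, bounded and injective, and the coefficients of the solution are non-increasing and satisfy Assumption~\ref{ass:c}. The bounds match if the coefficients decay like a power or if the range constants of the basis satisfy a doubling condition. In particular, for coefficients of order $k^{-\mu}$, $\mu>1/q$, the rate $\delta^{(\mu-1/q)/(\mu+\nu-1/2)}$ in $\ell^q$ is guaranteed \emph{if and only if} the unit vectors in $\spn\{u_1,\dots,u_n\}$ satisfy the range condition up to an error $n^{1/2-1/q}$, with source elements of norm $O(n^\nu)$.

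The accuracy to which the range condition is needed depends on both $q$ and the decay of the coefficients. In Section~\ref{sec:compare} we use this to compare the penalties. For power decay, no $q<1$ has a worst-case $\ell^1$-error of smaller order than $q=1$. For coefficients $\exp(-k^\gamma)$, $0<\gamma\le1$, in Symm's integral equation with bases of step functions, an exponent $q<1$ has a strictly better worst-case rate than $q=1$ exactly when $\gamma>(2-2q)/(2-q)$. For harmonic continuation the choice of $q$ can decide whether there is any H\"older rate. Section~\ref{sec:weights} extends the main theorem to weighted penalties.

\section{Preliminaries}\label{sec:preli}

We consider the operator equation
\begin{equation}\label{eq:opeq}
Ax=y,\qquad x\in X,\quad y\in Y,
\end{equation}
where $X$ is an infinite dimensional separable real Hilbert space, $Y$ is a real Banach space, and $A:X\to Y$ is linear, bounded and injective. The solution is denoted by $\xdag$, and \emph{data} always means an element $\yd\in Y$ with $\|\yd-A\xdag\|\le\delta$. Let $0<q\le1<p$ and put
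\[
\theta:=1/q-1/2 .
\]
For an orthonormal basis $v=\{v_k\}_{k\in\N}$ of $X$ we write $x_k=\langle x,v_k\rangle$ and $\|x\|_q=(\sum_k|x_k|^q)^{1/q}$, and we denote by $Q_m$ the orthogonal projection onto $\spn\{v_1,\dots,v_m\}$. Norms without index are those of $X$, $Y$ or $Y^*$. The regularized solutions $\xad$ are the global minimizers of
\begin{equation}\label{eq:tik}
\frac1p\|Ax-\yd\|^p+\alpha\Reg(x),\qquad \Reg(x):=\|x\|_q^q .
\end{equation}
They exist because this functional is coercive and weakly lower semicontinuous (cf.~\cite{Gra09,Gra10}). The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $v$, on $\delta$, on the data or on running indices.

\subsection{Parameter choice and error measure}

Fix $\tau>1$, $0<\zeta<1$, $\alpha_0>0$ and a selection of minimizers. As in \cite{AHM14,HM12}, a parameter $\alpha_*\in\{\zeta^j\alpha_0:j\in\Z\}$ satisfies the \emph{sequential discrepancy principle} (SDP) if
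\begin{equation}\label{eq:sdp}
\|Ax^\delta_{\alpha_*}-\yd\|\le\tau\delta<\|Ax^\delta_{\alpha_*/\zeta}-\yd\| .
\end{equation}
The convergence theory of \eqref{eq:tik} yields convergence in norm together with convergence of the penalty. Accordingly we use the error measure
\begin{equation}\label{eq:E}
E(x):=\|x-\xdag\|+|\Reg(x)-\Reg(\xdag)|^{1/q}\le2\|x-\xdag\|_q .
\end{equation}
For $q=1$, and for power decay of the coefficients, our results hold equally for the error $\|x-\xdag\|_q$ considered in \cite{AHR13,BFH13}.

\subsection{Basis smoothness and approximate range conditions}

We fix an arbitrary orthonormal basis $u=\{u_k\}_{k\in\N}$ of $X$. Let $P_n$ be the orthogonal projection onto $V_n:=\spn\{u_1,\dots,u_n\}$, and consider the two classes of orthonormal bases
\[
\B:=\{v:\ v_k\in V_{2k}\text{ for all }k\},\qquad
\B_1:=\{v:\ v_k\in V_{k+1}\text{ for all }k\}\subset\B .
\]
A linear subspace containing all $u_k$, such as $\ran A^*$ or a Sobolev space, contains every basis in $\B$. Bernstein inequalities carry over as well, with $2n$ in place of $n$. We measure smoothness relative to $A$ as follows.

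\begin{definition}\label{def:rho}
For $n\in\N$ and $\varepsilon\ge0$ the \emph{range constant} $\rho_n(\varepsilon)$ is the smallest $\rho\in[0,\infty]$ such that
\begin{equation}\label{eq:rho}
\|P_nh\|\le\rho\|Ah\|+\varepsilon\|(I-P_n)h\|\qquad\text{for all }h\in X .
\end{equation}
For real $s>0$ we put $\rho_s:=\rho_{\lceil s\rceil}$.
\end{definition}

\begin{lemma}\label{lem:rho}
\begin{itemize}\item[]
\item[(a)] A finite $\rho$ satisfies \eqref{eq:rho} if and only if for every unit vector $\xi\in V_n$ there is $f\in Y^*$ with
\[
\|f\|\le\rho,\qquad P_nA^*f=\xi,\qquad\|A^*f-\xi\|\le\varepsilon .
\]
\item[(b)] The number $\rho_n(\varepsilon)$ is non-decreasing in $n$, non-increasing in $\varepsilon$, at least $1/\|A\|$, and finite for $\varepsilon>0$.
\item[(c)] If $v\in\B$, $2m\le n$ and $\varepsilon>0$, then for all $h\in X$
\[
\|Q_mh\|\le\rho_n(\varepsilon)\|Ah\|+\varepsilon\|(I-Q_m)h\| .
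\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Under \eqref{eq:rho} the functional $(Ah,(I-P_n)h)\mapsto\langle\xi,h\rangle$ on a subspace of $Y\times V_n^\perp$ is dominated by the seminorm $(y,z)\mapsto\rho\|y\|+\varepsilon\|z\|$. The Hahn--Banach theorem gives $\xi=A^*f+z$ with $\|f\|\le\rho$, $z\in V_n^\perp$ and $\|z\|\le\varepsilon$. The converse follows by testing this identity with $h$.

(b) Monotonicity is evident, and $h=u_1$ gives the lower bound. From $\|h\|\le\|P_nh\|+\|(I-P_n)h\|$ we obtain for $0<\varepsilon\le1$ the implication
\begin{equation}\label{eq:absorb}
\|P_nh\|\le b\|Ah\|+\tfrac\varepsilon2\|h\|\ \text{ for all }h
\qquad\Longrightarrow\qquad\rho_n(\varepsilon)\le2b .
\end{equation}
As $A$ is injective, $\ran A^*$ is dense, so there are $f_k$ with $\|u_k-A^*f_k\|\le\varepsilon/(2\sqrt n)$. Then \eqref{eq:absorb} applies with $b^2=\sum_{k\le n}\|f_k\|^2$.

(c) Since $\ran Q_m\subset V_n$, we have $\|Q_mh\|\le\|P_nh\|$ and $\|(I-P_n)h\|\le\|(I-Q_m)h\|$.
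\end{proof}

Thus the condition $u_k\in\ran A^*$ for all $k$ from \cite{AHR13,BFH13} means that all $\rho_n(0)$ are finite. Item (a) is modelled on the relaxed conditions of \cite{FG18,FH15,FHV16}. There the defect is measured in $\ell^\infty$, which is not invariant under rotations of the basis. Here it is measured in $X$, as in the method of approximate source conditions \cite{Hof06}. Item (c) says that the $m$-th range constant of any $v\in\B$ is at most $\rho_{2m}(\varepsilon)$.

\subsection{Decay of the coefficients}

We prescribe a sequence $c_1\ge c_2\ge\dots>0$ in $\ell^q$. When the basis $v$ is used, the solution is
\[
\xdag=\sum_{k=1}^\infty c_kv_k .
\]
Signs can be absorbed into $v$. We define
\begin{equation}\label{eq:TWM}
T_n:=\Big(\sum_{k\ge n}c_k^q\Big)^{1/q},\qquad
W_n:=\Big(\sum_{k\le n}c_k^{2q-2}\Big)^{1/2},\qquad
M_n:=W_nT_n^{1-q}\ge1 .
\end{equation}
Here $qW_n$ is the length of the gradient of $\Reg$ at $\xdag$ with respect to the first $n$ coefficients. It will turn out that $1/M_n$ is the accuracy to which the range condition is needed on $V_n$.

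\begin{assumption}\label{ass:c}
There is $D\ge1$ such that $T_n\le DT_{n+1}$ and $M_m\le DM_n$ for all $m\le n$.
\end{assumption}

This holds for the two standard types of decay, for which comparison of the sums with integrals gives
\begin{align}
c_k&\asymp k^{-\mu},\quad\mu>1/q:& T_n&\asymp n^{1/q-\mu},& M_n&\asymp n^\theta,\label{eq:power}\\
c_k&=e^{-k^\gamma},\quad0<\gamma\le1:& T_n&\asymp n^{(1-\gamma)/q}c_n,&
M_n&\asymp\begin{cases}n^{(1-\gamma)\theta},&q<1,\\ n^{1/2},&q=1.\end{cases}\label{eq:exp}
\end{align}
For $q=1$ we have $M_n=\sqrt n$ regardless of the coefficients, whereas for $q<1$ the number $M_n$ can be much larger or much smaller than $\sqrt n$.

\section{Convergence rates determined by basis smoothness}\label{sec:main}

\subsection{The rate function}

For $\lambda>0$ let
\begin{equation}\label{eq:psi}
\Gamma_n(\lambda):=M_n\,\rho_{\lambda n}\Big(\frac1{\lambda M_n}\Big),\qquad
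\psi_\lambda(\delta):=\inf_{n\in\N}\big(T_n+\Gamma_n(\lambda)\,\delta\big),\qquad\psi:=\psi_1 .
\end{equation}
Each $\psi_\lambda$ is a concave \emph{index function}, i.e.~it is positive and non-decreasing on $(0,\infty)$ with limit $0$ at $0$. Moreover, $\psi_\lambda$ is non-decreasing in $\lambda$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:c} there are constants $0<\lambda_0<\Lambda$, depending only on $q$ and $D$, and $\delta_0>0$ such that the following holds.
\begin{itemize}
\item[(i)] Let $0<\delta\le\delta_0$. For every $v\in\B$ and all data, a parameter satisfying the SDP exists. For any such parameter $\alpha$, and also for $\alpha=\delta^p/\psi_\Lambda(\delta)^q$,
\[
E(\xad)\lesssim\psi_\Lambda(\delta).
\]
If $M_n\gtrsim n^\theta$, then also $\|\xad-\xdag\|_q\lesssim\psi_\Lambda(\delta)$.
\item[(ii)] Let $0<\delta\le\delta_0$. There are a basis $v\in\B_1$, differing from $u$ in finitely many elements, and data such that for all $\alpha>0$ and all minimizers
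\[
E(\xad)^q\ge\Reg(\xdag)-\Reg(\xad)\gtrsim\psi_{\lambda_0}(\delta)^q .
\]
\item[(iii)] Let $\varphi$ be an index function such that $\psi_\lambda(\delta)=O(\varphi(\delta))$ as $\delta\to0$ holds for no $\lambda>0$. Then there are a single basis $v\in\B_1$, noise levels $\delta_i\to0$ and data such that for all $i\in\N$, all $\alpha>0$ and all minimizers
\[
\Reg(\xdag)-\Reg(x_\alpha^{\delta_i})\ge i\,\varphi(\delta_i)^q .
\]
\end{itemize}
\end{theorem}

The proof is given in Subsections~\ref{sec:upper} and \ref{sec:lower}. We first draw the consequences for the worst-case error under the best possible parameter choice,
\[
e_v(\delta):=\sup_{\yd}\ \inf_{\alpha>0}E(\xad),
\]
where the infimum also runs over all minimizers.

\begin{corollary}\label{cor:exact}
Let Assumption~\ref{ass:c} hold, and suppose that
\begin{itemize}
\item[(a)] $c_k\asymp k^{-\mu}$ with $\mu>1/q$, or
\item[(b)] there is $C$ such that $\rho_{2n}(\varepsilon/2)\le C\rho_n(\varepsilon)$ for all large $n$ and all $\varepsilon>0$.
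\end{itemize}
Then $\psi_\lambda(\delta)\asymp\psi(\delta)$ as $\delta\to0$ for each $\lambda>0$, and
\[
\sup_{v\in\B}e_v(\delta)\asymp\sup_{v\in\B_1}e_v(\delta)\asymp\psi(\delta)\qquad\text{as }\delta\to0 .
\]
This order is attained by the SDP. An index function $\varphi$ satisfies $e_v=O(\varphi)$ for each $v\in\B$ if and only if $\psi=O(\varphi)$. In case {\rm(a)}, and for $q=1$, the same is true with $\|x-\xdag\|_q$ in place of $E(x)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and \eqref{eq:E} it suffices to show $\psi_\lambda\lesssim\psi_{\lambda'}$ near $0$ for $\lambda'<\lambda$. Under (b) we have $\Gamma_n(2\lambda')\lesssim\Gamma_n(\lambda')$, and we iterate. Under (a) there is by \eqref{eq:power} an integer $L$ such that $N\ge Ln$ implies $\lambda'N\ge\lambda n$ and $\lambda'M_N\ge\lambda M_n$, and hence $\Gamma_n(\lambda)\le\Gamma_N(\lambda')$. For $N\ge L$ we take $n=\lfloor N/L\rfloor$ and obtain $\psi_\lambda(\delta)\lesssim T_N+\Gamma_N(\lambda')\delta$. For $N<L$ this is true for small $\delta$ because $\psi_\lambda(\delta)\to0$.
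\end{proof}

For H\"older rates this gives a necessary and sufficient range condition.

\begin{corollary}\label{cor:iff}
Let $c_k\asymp k^{-\mu}$ with $\mu>1/q$, let $\nu\ge0$ and put $\kappa=\frac{\mu-1/q}{\mu+\nu-1/2}$. Then $e_v(\delta)=O(\delta^\kappa)$ holds for each $v\in\B$ if and only if
\begin{equation}\label{eq:cond}
\rho_n\big(n^{1/2-1/q}\big)=O(n^\nu)\qquad\text{as }n\to\infty .
\end{equation}
\end{corollary}

\begin{proof}
The non-decreasing sequence $G_n=n^\theta\rho_n(n^{-\theta})$ satisfies $\Gamma_n(1/\lambda)\lesssim G_n\lesssim\Gamma_n(\lambda)$ for a sufficiently large $\lambda$. Hence $\psi(\delta)\asymp\inf_n(T_n+G_n\delta)$ by Corollary~\ref{cor:exact}, and \eqref{eq:cond} yields $\psi(\delta)=O(\delta^\kappa)$. Conversely, suppose that this infimum is at most $C\delta^\kappa$ for small $\delta$. For large $n$ define $\delta$ by $C\delta^\kappa=T_n/2$. There is $N$ with $T_N+G_N\delta<T_n$. Then $N>n$, and $G_n\le G_N\le T_n/\delta\asymp n^{\theta+\nu}$.
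\end{proof}

\begin{remark}
The lower bounds concern the worst basis in the class. A particular basis, including $u$, may do better, but by Item (ii) this cannot follow from any property shared by all of $\B_1$. If neither (a) nor (b) holds, the functions $\psi_{\lambda_0}$ and $\psi_\Lambda$ may be of different order, and we do not claim an exact rate.
\end{remark}

\subsection{A variational inequality}\label{sec:upper}

For $x$ with $\Reg(x)<\infty$ we write
\[
h=x-\xdag,\qquad\Delta=\Reg(x)-\Reg(\xdag),\qquad H_m=\sum_{k>m}|h_k|^q .
\]
Since $|s^q-1|\le|s-1|$ for $s\ge0$, we have
\begin{equation}\label{eq:lin}
\big|\,|c_k+s|^q-c_k^q\,\big|\le c_k^{q-1}|s|\qquad\text{for all }s\in\R .
\end{equation}
We use \eqref{eq:lin} for $k\le m$ and $|x_k|^q\ge|h_k|^q-c_k^q$ for $k>m$. This gives
\begin{equation}\label{eq:split}
\Delta\ \ge\ H_m-2T_m^q-\sum_{k\le m}c_k^{q-1}|h_k|\ \ge\ H_m-2T_m^q-W_m\|Q_mh\| .
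\end{equation}
The splitting goes back to \cite[Lemma~5.1]{BFH13}. In \cite[Sect.~4]{AHR13} the first $m$ terms are estimated by the $q$-triangle inequality. Using \eqref{eq:lin} instead is what makes the advantage of $q<1$ for fast decay visible.

\begin{proposition}\label{pro:vi}
Let Assumption~\ref{ass:c} hold and put $\Lambda=D(6D)^{1/q}$. There is $\beta>0$ such that for all $v\in\B$ and all $x$ with $\Reg(x)<\infty$
\begin{equation}\label{eq:vi}
\beta\|x-\xdag\|^q\le\Reg(x)-\Reg(\xdag)+5D\,\psi_\Lambda\big(\|A(x-\xdag)\|\big)^q .
\end{equation}
If $M_n\gtrsim n^\theta$, the same holds with $\|x-\xdag\|_q$ on the left.
\end{proposition}

\begin{proof}
Fix $n$ and put $B=T_n+\Gamma_n(\Lambda)\|Ah\|$. It suffices to prove $\beta\|h\|^q\le\Delta+5DB^q$ with $\beta$ independent of $n$. We call an index $m\le n$ \emph{admissible} if
\[
T_m\ge B\qquad\text{and}\qquad H_m\le6D\,T_m^q .
\]
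If $m=1$ is not admissible, then $T_1<B$ or $\|h\|_q^q>6T_1^q$. Since $\Delta\ge\|h\|_q^q-2T_1^q$, we get $\frac23\|h\|_q^q\le\Delta+2B^q$ in both cases, and we are done.

Otherwise let $m$ be the largest admissible index. We apply Lemma~\ref{lem:rho}~(c) with the index $\lceil\Lambda n\rceil$ and $\varepsilon=1/(\Lambda M_n)$. Using $M_m\le DM_n$ and $\|(I-Q_m)h\|\le H_m^{1/q}$ we find
\begin{equation}\label{eq:head}
M_m\|Q_mh\|\le D\,\Gamma_n(\Lambda)\|Ah\|+\frac D\Lambda H_m^{1/q}\le DB+T_m .
\end{equation}
Multiplication by $T_m^{q-1}\le B^{q-1}$ gives $W_m\|Q_mh\|\le DB^q+T_m^q$, so that by \eqref{eq:split}
\begin{equation}\label{eq:Delta}
\Delta\ge H_m-3T_m^q-DB^q .
\end{equation}
We claim that
\begin{equation}\label{eq:Tm}
T_m^q\le\Delta+5DB^q .
\end{equation}
If $m=n$ or $T_{m+1}<B$, then $T_m^q\le DB^q$. Hence $\Delta\ge-4DB^q$ by \eqref{eq:Delta}, and \eqref{eq:Tm} follows. In the remaining case, maximality of $m$ gives $H_m\ge H_{m+1}>6DT_{m+1}^q\ge6T_m^q$, and \eqref{eq:Delta} yields $3T_m^q\le\Delta+DB^q$. This proves the claim.

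By \eqref{eq:head} and admissibility, $M_m\|Q_mh\|\le(D+1)T_m$. As $M_m\ge1$, we obtain $\|h\|\le\|Q_mh\|+H_m^{1/q}\lesssim T_m$. If $M_m\gtrsim m^\theta$, H\"older's inequality gives even $\|h\|_q^q\le(m^\theta\|Q_mh\|)^q+H_m\lesssim T_m^q$. Both assertions now follow from \eqref{eq:Tm}.
\end{proof}

The passage from \eqref{eq:vi} to rates follows \cite{HM12}. We include it because the constants must be uniform in $v$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
Lemma~\ref{lem:rho}~(c) with $m=1$, $n=2$, $h=\xdag$ and $\varepsilon=c_1/(2\|\xdag\|)$ shows that $\|A\xdag\|$ is bounded away from zero uniformly in $v\in\B$. Hence $\|\yd\|>\tau\delta$ for $\delta\le\delta_0$, if $\delta_0$ is small. Comparison with $\xdag$ in \eqref{eq:tik} shows that $\|A\xad-\yd\|\le\tau\delta$ for small $\alpha$. Comparison with $0$ shows that $\xad\to0$ as $\alpha\to\infty$. So \eqref{eq:sdp} has a solution.

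Let $x=\xad$ for any $\alpha>0$, and put $r=\|Ax-\yd\|/\delta$ and $\Psi=\psi_\Lambda(\delta)^q$. Concavity of $\psi_\Lambda$, inequality \eqref{eq:vi} and the minimizing property give
\begin{equation}\label{eq:chain}
\beta\|h\|^q-5D(1+r)^q\Psi\ \le\ \Delta\ \le\ \frac{(1-r^p)\,\delta^p}{p\alpha}.
\end{equation}
For $\alpha=\delta^p/\Psi$ this implies $r\lesssim1$, because $p>q$. For the SDP we first apply \eqref{eq:chain} to $\alpha_*/\zeta$. There $r>\tau$, so $(1+r)^q/(r^p-1)$ is bounded, and we obtain $\delta^p/\alpha_*\lesssim\Psi$. At $\alpha_*$ itself $r\le\tau$. For both choices, therefore, $r\lesssim1$ and $\delta^p/\alpha\lesssim\Psi$, and \eqref{eq:chain} yields $\|h\|^q+|\Delta|\lesssim\Psi$. The argument for $\|h\|_q$ is the same.
\end{proof}

\subsection{Rotated bases and lower bounds}\label{sec:lower}

We take a vector $h$ that is nearly extremal in \eqref{eq:rho} and rotate the basis so that subtracting $h$ from $\xdag$ lowers the penalty. The initial part of $h$ is spread over the coefficients on which it saves most, and the remainder is put on a single basis element.

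For a sequence of angles $t=(t_k)\in\mathbb T^\N$, where $\mathbb T=\R/2\pi\Z$, let $d_0=u_1$ and
\begin{equation}\label{eq:givens}
v_k=\cos t_k\;d_{k-1}+\sin t_k\;u_{k+1},\qquad d_k=-\sin t_k\;d_{k-1}+\cos t_k\;u_{k+1}.
\end{equation}
Then $v_1,\dots,v_k,d_k$ is an orthonormal basis of $V_{k+1}$ depending only on $t_1,\dots,t_k$. If $t_k=0$ for all $k>J$, then $v_{J+1}=d_J$ and $v_k=u_k$ for $k>J+1$, so that $v\in\B_1$. The next lemma uses successive plane rotations in the manner of constructive proofs of the Schur--Horn theorem (cf.~\cite{CL83}). We put $Q_0=0$ and $W_0=0$.

\begin{lemma}\label{lem:rot}
Let $0\le m<J$, let $t_1,\dots,t_m$ be given and let $h\in V_{J+1}$. Suppose that real numbers $a_{m+1},\dots,a_J$ satisfy
\begin{equation}\label{eq:major}
\sum_{k=m+1}^ja_k^2\le\|(I-Q_m)P_{j+1}h\|^2\qquad\text{for }m<j\le J,
\end{equation}
with equality for $j=J$. Then there are $t_{m+1},\dots,t_J$ such that $(I-Q_m)h=\sum_{k=m+1}^Ja_kv_k$.
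\end{lemma}

\begin{proof}
Suppose that $\langle h,v_k\rangle=a_k$ for $m<k<j$. The component of $h$ in the plane spanned by $d_{j-1}$ and $u_{j+1}$ has squared norm
\[
\|(I-Q_m)P_{j+1}h\|^2-\sum_{k=m+1}^{j-1}a_k^2\ \ge\ a_j^2 .
\]
So some unit vector $v_j$ in this plane satisfies $\langle h,v_j\rangle=a_j$. Equality for $j=J$ gives $\langle h,d_J\rangle=0$.
\end{proof}

\begin{lemma}\label{lem:g}
For every $n$ there is a finitely supported sequence $g$ with $0\le g_k\le c_k$ for all $k$, with $g_k=0$ for $k\le n/2$, and with
\[
\|g\|_{\ell^2}\le\frac{T_n}{M_n},\qquad\sum_kc_k^{q-1}g_k\ge\frac{T_n^q}2 .
\]
\end{lemma}

\begin{proof}
Put $s=T_n^q/W_n^2$, so that $(T_n/M_n)^2=s^2W_n^2=sT_n^q$. If $sc_n^{q-2}\le1$, let $g_k=sc_k^{q-1}$ for $n/2<k\le n$ and $g_k=0$ otherwise. The sequences $c_k^{q-2}$ and $c_k^{2q-2}$ are non-decreasing. Hence $g_k\le c_k$, $\|g\|_{\ell^2}\le sW_n$ and $\sum c_k^{q-1}g_k\ge sW_n^2/2$. If $sc_n^{q-2}>1$, let $g_k=c_k$ for $n\le k\le N$ and $g_k=0$ otherwise, where $N$ is so large that $\sum_{k=n}^Nc_k^q\ge T_n^q/2$. Then $\|g\|_{\ell^2}^2\le c_n^{2-q}T_n^q\le sT_n^q$.
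\end{proof}

Given $\lambda,\delta>0$, let $n=n(\lambda,\delta)$ be the least index with $\Gamma_n(\lambda)\delta\ge T_n$. By Lemma~\ref{lem:rho}~(b) it exists, and for fixed $\lambda$ it tends to infinity as $\delta\to0$. If $n\ge2$, then
\begin{equation}\label{eq:n}
\Gamma_{n-1}(\lambda)\,\delta<T_{n-1}\qquad\text{and hence}\qquad\psi_\lambda(\delta)\le2DT_n .
\end{equation}
Put $l=\lceil\lambda n\rceil$ and $\varepsilon=1/(\lambda M_n)$. Inequality \eqref{eq:rho} with index $l$ fails for $\rho=\rho_l(\varepsilon)/2$ and some $h$. By truncation we may take $h$ to be a finite linear combination of the $u_k$. Since $\rho_l(\varepsilon)\ge T_n/(M_n\delta)$, this vector satisfies
\begin{equation}\label{eq:h}
\|Ah\|<\frac{2M_n\delta}{T_n}\|P_lh\|,\qquad\|(I-P_l)h\|<\lambda M_n\|P_lh\| .
\end{equation}

\begin{proposition}\label{pro:descent}
Let $\lambda,\delta,n,l,h$ be as above. Let $0\le m<l$, angles $t_1,\dots,t_m$ and $0<\eta\le1$ be such that
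\begin{equation}\label{eq:eta}
\|(I-Q_m)P_lh\|\ge\eta\|P_lh\|,\qquad\lambda^q\le\frac{q\eta}{16},\qquad W_m\le\frac{q\eta}8W_n .
\end{equation}
Then the angles can be continued, with $t_k=0$ for large $k$, and $h$ can be rescaled, so that in the basis \eqref{eq:givens}
\[
\|Ah\|<\delta\qquad\text{and}\qquad\Reg(\xdag)-\Reg(\xdag-h)\ge\frac{q\eta}8\,T_n^q .
\]
\end{proposition}

\begin{proof}
Take $g$ from Lemma~\ref{lem:g} and rescale $h$ so that $\|(I-Q_m)P_lh\|=\frac\eta2\|g\|_{\ell^2}$. Then $\|P_lh\|\le T_n/(2M_n)$, and \eqref{eq:h} gives $\|Ah\|<\delta$ and $\|(I-P_l)h\|\le\lambda T_n$. Choose $J$ beyond the support of $g$ with $h\in V_J$, and put
\[
a_k=\frac\eta2\,g_k\quad(m<k<J),\qquad a_J=\|(I-P_l)h\| .
\]
Since $\lambda\le1/2$, the sequence $g$ is supported on indices $k\ge l>m$. So \eqref{eq:major} is trivial for $j<l$, and for $l\le j<J$ it follows from the scaling of $h$. For $j=J$ equality holds, because $\ran Q_m\subset V_l$. We continue the angles according to Lemma~\ref{lem:rot} and put $t_k=0$ for $k>J$.

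We now compare $\xdag-h$ with $\xdag$ coefficient by coefficient. For $m<k<J$ we have $0\le a_k\le c_k$, and concavity gives $c_k^q-(c_k-a_k)^q\ge qc_k^{q-1}a_k$. These indices lower the penalty by at least $q\eta T_n^q/4$. By \eqref{eq:lin}, the indices $k\le m$ raise it by at most
\[
W_m\|Q_mh\|\le W_m\|P_lh\|\le\frac{W_m}{2W_n}T_n^q\le\frac{q\eta}{16}T_n^q .
\]
The index $J$ raises it by at most $a_J^q\le\lambda^qT_n^q\le q\eta T_n^q/16$. All other coefficients are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
Apply Proposition~\ref{pro:descent} with $m=0$, $\eta=1$ and $\lambda=\lambda_0:=(q/16)^{1/q}$. As in the null space arguments of compressed sensing (cf.~\cite{CDD09}), take $\yd=A(\xdag-h)$. The element $\xdag-h$ fits these data exactly. Hence every minimizer of \eqref{eq:tik}, for every $\alpha>0$, satisfies $\Reg(\xad)\le\Reg(\xdag-h)$, and therefore
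\begin{equation}\label{eq:defect}
\Reg(\xdag)-\Reg(\xad)\ge\frac q8\,T_n^q,\qquad n=n(\lambda_0,\delta).
\end{equation}
For small $\delta$ we have $n\ge2$, and \eqref{eq:n} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (iii)]
We use Baire's theorem in the compact metrizable space $\mathbb T^\N$. The system \eqref{eq:givens} is complete if and only if for all $i,j$ there is $k$ with $\|(I-Q_k)u_i\|<1/j$. This is a $G_\delta$ condition, and it holds on the dense set of eventually vanishing $t$. Let $U_i$ be the set of all $t$ for which there are $0<\delta<1/i$ and a finitely supported real sequence $a$ with
\[
\Big\|A\sum_ka_kv_k\Big\|<\delta,\qquad\sum_k\big(c_k^q-|c_k-a_k|^q\big)>i\,\varphi(\delta)^q .
\]
Each $U_i$ is open. If each $U_i$ is also dense, then some $t\in\bigcap_iU_i$ gives a basis $v\in\B_1$, and the data $A(\xdag-\sum a_kv_k)$ prove the assertion as in (ii).

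By hypothesis there are numbers $0<\delta'_j<1/j$, $j\ge2$, with $\psi_{1/j}(\delta'_j)\ge j\varphi(\delta'_j)$ and $n_j:=n(1/j,\delta'_j)\ge j^2$. Let $l_j\ge j$ and $h^{(j)}$ be the corresponding objects in \eqref{eq:h}. Along a subsequence, the unit vectors $z^{(j)}=P_{l_j}h^{(j)}/\|P_{l_j}h^{(j)}\|$ converge weakly to some $z$.

Let $t_1,\dots,t_m$ be given. We claim that $\|Q_mz\|<1$ after an arbitrarily small change of these angles. This is automatic unless $z$ is a unit vector in $V_{m+1}$, in which case it means $\langle z,d_m\rangle\ne0$. Now $\langle z,d_m\rangle$ is a trigonometric polynomial in $t_1,\dots,t_m$. It does not vanish identically, because up to sign $d_m$ takes each of the values $u_1,\dots,u_{m+1}$ for suitable angles in $\{0,\pi/2\}$. So it is non-zero on a dense set, which proves the claim.

Since $Q_m$ has finite rank, there is then $0<\eta\le1$ with $\|(I-Q_m)z^{(j)}\|\ge\eta$ for all large $j$ in the subsequence. As $l_j\to\infty$ and $W_{n_j}\to\infty$, all hypotheses of Proposition~\ref{pro:descent} hold for large $j$. It yields a continuation of $t_1,\dots,t_m$ for which, by \eqref{eq:n}, the penalty is lowered by at least $\frac{q\eta}8\big(j\varphi(\delta'_j)/(2D)\big)^q$ at noise level $\delta'_j$. For large $j$ this continuation belongs to $U_i$.
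\end{proof}

\section{Convex versus non-convex regularization, and examples}\label{sec:compare}

To compare different exponents we need lower bounds in norms that do not depend on $q$.

\begin{lemma}\label{lem:norms}
Let $v$ and the data be those of Theorem~\ref{thm:main}~(ii), let $n=n(\lambda_0,\delta)$, and let $N$ be the least index with $T_N^q\le qT_n^q/32$. Then $T_N\asymp T_n$, and for all $\alpha>0$
\begin{equation}\label{eq:norms}
\|Q_N(\xad-\xdag)\|\ge\frac{2T_N}{M_N},\qquad\|\xad-\xdag\|_1\ge2\,c_N^{1-q}\,T_N^q .
\end{equation}
For the sequences \eqref{eq:power} and \eqref{eq:exp} we have $N\asymp n$.
\end{lemma}

\begin{proof}
We have $N>n$ and $T_N\ge T_{N-1}/D\gtrsim T_n$. For \eqref{eq:power} and \eqref{eq:exp} this forces $N\lesssim n$. By \eqref{eq:defect} and \eqref{eq:split}, the error $h=\xad-\xdag$ satisfies
\[
\sum_{k\le N}c_k^{q-1}|h_k|\ge\frac q8T_n^q-2T_N^q\ge2T_N^q .
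\]
The sum is at most $W_N\|Q_Nh\|$ and at most $c_N^{q-1}\|h\|_1$.
\end{proof}

\subsection{Coefficients with power decay}

Here the convex penalty is at least as good in the worst case, for every operator $A$ and every reference basis $u$.

\begin{theorem}\label{thm:convex}
Let $0<q<1$ and $c_k\asymp k^{-\mu}$ with $\mu>1/q$. Denote by $x^\delta_{\alpha,q}$ and $x^\delta_{\alpha,1}$ the regularized solutions for the exponents $q$ and $1$, and choose $\alpha_*$ for the latter by the SDP. Then for small $\delta$
\[
\sup_{v\in\B}\ \sup_{\yd}\ \|x^\delta_{\alpha_*,1}-\xdag\|_1\ \lesssim\ \sup_{v\in\B}\ \sup_{\yd}\ \inf_{\alpha>0}\|x^\delta_{\alpha,q}-\xdag\|_1 .
\]
\end{theorem}

\begin{proof}
Let $T_k$, $M_k$, $\lambda_0$ and $n=n(\lambda_0,\delta)$ refer to the exponent $q$. By Lemma~\ref{lem:norms} the right-hand side is $\gtrsim n^{1-\mu}$. Put $k=n-1$. Since $M_k\gtrsim\sqrt k$, there is $\lambda>0$, independent of $\delta$, such that by \eqref{eq:n}
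\[
\rho_{\lambda k}\Big(\frac1{\lambda\sqrt k}\Big)\,\delta\le\rho_{\lambda_0k}\Big(\frac1{\lambda_0M_k}\Big)\,\delta<\frac{T_k}{M_k}\asymp k^{1/2-\mu}.
\]
So the value $\psi_\lambda(\delta)$ for the exponent $1$ is $\lesssim k^{1-\mu}$. By Corollary~\ref{cor:exact} this bounds the left-hand side.
\end{proof}

\subsection{Gelfand triples and smooth bases}

In the setting of \cite[Sect.~3.1]{AHR13} one has a Gelfand triple $(V,X,V^*)$ with $\|Ax\|\gtrsim\|x\|_{V^*}$ and $u_k\in V$ for all $k$. Suppose in addition that $Y$ is a Hilbert space and that $A$ is compact with singular values $s_n$. Testing \eqref{eq:rho} with $h\in V_n$, and using $|\langle\xi,h\rangle|\le\|\xi\|_V\|h\|_{V^*}$, we obtain for all $\varepsilon\ge0$
\[
1/s_n\le\rho_n(\varepsilon)\lesssim\max\{\|\xi\|_V:\ \xi\in V_n,\ \|\xi\|=1\}.
\]
If both ends are of order $n^\nu$, the accuracy $\varepsilon$ plays no role. This is the case for the eigenbases used in \cite[Sects.~3.2--3.4]{AHR13}, ordered by frequency, with $\nu=1/4$ for the Radon transform, $\nu=1$ for Symm's equation and $\nu\in(0,1]$ equal to the order of the Abel operator. For $c_k\asymp k^{-\mu}$ the exact worst-case rate in $\ell^q$ is then
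\[
\psi(\delta)\asymp\delta^{\frac{\mu-1/q}{\mu+\nu-1/2}},
\]
whereas the estimate in \cite[Sect.~4]{AHR13} has the denominator $\mu+\nu$.

\subsection{Solving Symm's integral equation with step functions}\label{sec:haar}

Let $X=L^2(\R/\Z)$ and let $u$ be the Haar basis in its natural order. Then $V_{2^j}$ consists of the step functions on $2^j$ equal cells. We consider operators with
\begin{equation}\label{eq:conv}
\|Ax\|^2\asymp\sum_{j\in\Z}\sigma(|j|)^2\,|\hat x(j)|^2,
\end{equation}
where $\hat x(j)$ are the trigonometric Fourier coefficients. Symm's operator, when it is injective, is of this type with $\sigma(j)=(1+j)^{-1}$ (cf.~\cite[Sect.~3.3]{AHR13}).

\begin{lemma}\label{lem:haar}
Let $n\ge2$. The following estimates are uniform in $n$ and $\varepsilon$.
\begin{itemize}
\item[(a)] If $\sigma(j)=(1+j)^{-\nu}$ with $\nu>1/2$, then $\rho_n(\varepsilon)\asymp n^\nu\max\{1,\varepsilon^{1-2\nu}\}$ for $\varepsilon>0$.
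\item[(b)] If $\sigma(j)=r^j$ with $0<r<1$, then there is $C>0$ such that
\[
\varepsilon\exp\big(n/(C\varepsilon^2)\big)\lesssim\rho_n(\varepsilon)\lesssim\exp\big(Cn/\varepsilon^2\big)\qquad\text{for }0<\varepsilon\le1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $L\in\N$ let $S_L$ be the projection onto the frequencies $|j|\le L$. A step function $\xi$ on $m$ equal cells satisfies $|\hat\xi(j)|=b_j\,|\sin(\pi j/m)/(\pi j/m)|$ for $j\neq0$, where $(b_j)$ is $m$-periodic and its squares sum to $\|\xi\|^2$ over one period. Let $\xi_0\in V_n$ be the normalized indicator of a dyadic cell of length $1/m$, where $n/2<m\le n$. For this function $b_j=m^{-1/2}$. Summation over periods gives
\begin{equation}\label{eq:tails}
\|(I-S_L)\xi\|^2\lesssim\frac nL\quad(\xi\in V_n,\ \|\xi\|=1),\qquad
\|(S_{2L}-S_L)\xi_0\|^2\asymp\frac nL\quad(L\ge n).
\end{equation}

For the upper bounds we may assume $\varepsilon\le1$. Choose $L\asymp n/\varepsilon^2$ such that $\|(I-S_L)\xi\|\le\varepsilon/2$ for all unit vectors $\xi\in V_n$. The Cauchy--Schwarz inequality and \eqref{eq:absorb} yield
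\[
\rho_n(\varepsilon)^2\lesssim\sup_\xi\sum_{|j|\le L}\sigma(|j|)^{-2}|\hat\xi(j)|^2 .
\]
In case (b) this is at most $r^{-2L}$. In case (a), dyadic summation with \eqref{eq:tails} bounds it by a multiple of $nL^{2\nu-1}$.

For the lower bounds let $h=(S_{2L}-S_L)\xi_0$. Then $\|P_nh\|\ge\langle h,\xi_0\rangle=\|h\|^2$ and $\|Ah\|\lesssim\sigma(L)\|h\|$. If $\varepsilon$ is below a suitable constant, we can choose $L\ge n$ with $L\asymp n/\varepsilon^2$ and $\|h\|\ge2\varepsilon$. Now \eqref{eq:rho} gives $\rho_n(\varepsilon)\gtrsim\varepsilon/\sigma(L)$. For the remaining $\varepsilon$ we use a unit vector in $V_n$ whose Fourier coefficients vanish for $|j|<\lfloor n/2\rfloor$, which gives $\rho_n(\varepsilon)\gtrsim1/\sigma(\lfloor n/2\rfloor)$.
\end{proof}

In case (a) the exact range condition fails, but the doubling condition of Corollary~\ref{cor:exact} holds. Here we can determine the rate of the SDP in the norm of $X$.

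\begin{theorem}\label{thm:haar}
Let $u$ be the Haar basis and let \eqref{eq:conv} hold with $\sigma(j)=(1+j)^{-\nu}$, $\nu>1/2$. For the sequences \eqref{eq:power} and \eqref{eq:exp}, and with $\alpha_*$ chosen by the SDP,
\[
\sup_{v\in\B}\ \sup_{\yd}\ \|x^\delta_{\alpha_*}-\xdag\|\asymp\psi(\delta)\qquad\text{as }\delta\to0,
\]
where
\[
\psi(\delta)\asymp
\begin{cases}
\delta^{\frac{\mu q-1}{\mu q-1+2\nu}}&\text{if }c_k\asymp k^{-\mu},\\[3pt]
\delta\,(\log\frac1\delta)^{\frac\nu\gamma\left(1+(1-\gamma)(\frac2q-1)\right)}&\text{if }c_k=e^{-k^\gamma}\text{ and }q<1,\\[3pt]
\delta\,(\log\frac1\delta)^{\frac{2\nu}\gamma}&\text{if }c_k=e^{-k^\gamma}\text{ and }q=1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:haar} gives $\Gamma_n(\lambda)\asymp n^\nu M_n^{2\nu}$ for each $\lambda$. Inserting \eqref{eq:power} and \eqref{eq:exp} into \eqref{eq:psi} yields the formulas for $\psi$. The upper bound is Theorem~\ref{thm:main}~(i).

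For the lower bound we use the basis, the data and the index $N$ of Lemma~\ref{lem:norms}, and we put $h=x^\delta_{\alpha_*}-\xdag$. By \eqref{eq:sdp} and \eqref{eq:n},
\[
\|Ah\|\le(\tau+1)\delta\lesssim T_N\,N^{-\nu}M_N^{-2\nu},\qquad\psi(\delta)\lesssim T_N .
\]
Let $K\ge1$ be a constant to be chosen. If $M_N\le K$, then $\|h\|\ge2T_N/K$ by \eqref{eq:norms}. Otherwise \eqref{eq:norms} and Lemma~\ref{lem:rho}~(c) with $\varepsilon=K/M_N$ give
\[
2T_N\le M_N\,\rho_{2N}(K/M_N)\,\|Ah\|+K\|h\|\le CK^{1-2\nu}T_N+K\|h\|,
\]
where $C$ does not depend on $K$. If $K$ is so large that $CK^{1-2\nu}\le1$, we obtain $\|h\|\ge T_N/K$.
\end{proof}

For power decay the H\"older exponent is strictly increasing in $q$. The loss is caused by the method. Indeed, by Lemma~\ref{lem:rho}~(c) with $\varepsilon=1$, every $x$ with $|x_k|\le c_k$ and $\|Ax-\yd\|\le\delta$ satisfies
\[
\|x-\xdag\|\lesssim\inf_m\big(m^\nu\delta+m^{1/2-\mu}\big)\asymp\delta^{\frac{\mu-1/2}{\mu-1/2+\nu}} .
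\]
For $c_k=e^{-k^\gamma}$, on the other hand, the worst-case rate for $q<1$ is strictly better than that for $q=1$ if and only if
\[
\gamma>\frac{2-2q}{2-q}.
\]

\begin{remark}
The worst-case order of $E$ already occurs, along a sequence of noise levels, for a Haar--Walsh wavelet packet basis. Let $\nu=1$, $c_1=1$, and $c_k=2^{-j\mu}$ on the level $2^j<k\le2^{j+1}$, where $\mu>1/q$. Define $v\in\B$ by using the Walsh functions on the levels $j=i!$, $i\in\N$, and the Haar functions on all other levels. For a large Walsh level $j$ put $L=\lfloor2j/q\rfloor-L_0$ with a fixed integer $L_0$, and
\[
h=2^{L-j\mu-1}\big(\chi_{[s-2^{-L},\,s)}-\chi_{[s,\,s+2^{-L})}\big),\qquad s=2^{-j-1}.
\]
The Walsh functions of level $j$ equal $1$ on $[0,s)$ and $-1$ on $[s,2s)$. So all $2^j$ coefficients of $h$ on this level equal $2^{-j\mu}$. On each level $j'$ with $j<j'<L$ there are two non-zero coefficients, of modulus $2^{j'/2-j\mu-1}$, and all other coefficients vanish. If $L_0$ is large enough, it follows that $\Reg(\xdag)-\Reg(\xdag-h)\ge2^{j(1-\mu q)-1}$. Estimating the primitive of $h$ in $L^2$ gives $\|Ah\|\le\delta_j:=C\,2^{-j(\mu+1/q)}$. Hence $e_v(\delta_j)\gtrsim\delta_j^{(\mu q-1)/(\mu q+1)}\asymp\psi(\delta_j)$.
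\end{remark}

\subsection{Harmonic continuation}

Recovering the boundary values of a harmonic function on the unit disc from its values on the circle of radius $r<1$ leads to \eqref{eq:conv} with $\sigma(j)=r^j$. Here the advantage of non-convexity is no longer logarithmic.

\begin{theorem}\label{thm:severe}
Let \eqref{eq:conv} hold with $\sigma(j)=r^j$, $0<r<1$. There is an orthonormal basis $v$ of dyadic step functions such that the following holds for $\xdag=\sum_ke^{-k}v_k$.
\begin{itemize}
\item[(a)] For every $0<q<1$ there is $\kappa>0$ such that the SDP yields $\|x^\delta_{\alpha_*}-\xdag\|=O(\delta^\kappa)$, uniformly in the data.
\item[(b)] For $q=1$ there is no $\kappa>0$ with $\sup_{\yd}\inf_{\alpha>0}\|\xad-\xdag\|=O(\delta^\kappa)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u$ be the Haar basis and $c_k=e^{-k}$. For $q<1$ the sequence $M_n$ is bounded by \eqref{eq:exp}. Lemma~\ref{lem:haar}~(b) gives $\Gamma_n(\Lambda)\le e^{Cn}$ for some $C$, and hence $\psi_\Lambda(\delta)\lesssim\delta^{1/(1+C)}$. By Theorem~\ref{thm:main}~(i), Item (a) holds for every $v\in\B$.

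For $q=1$ we have $M_n=\sqrt n$. For each $\lambda>0$ the same lemma gives $\Gamma_n(\lambda)\ge\exp(n^2/C_\lambda)$ for large $n$, so that $\psi_\lambda(\delta)\ge\exp(-\sqrt{C_\lambda\log(1/\delta)})$ for small $\delta$. Therefore Theorem~\ref{thm:main}~(iii) applies to an index function which equals $\varphi(\delta)=\exp(-(\log\frac1\delta)^{2/3})$ near $0$. For the resulting basis and data, \eqref{eq:split} with $m=\lceil\log(1/\delta_i)\rceil$ gives for all $\alpha>0$
\[
\varphi(\delta_i)\le2T_m+\sqrt m\,\|x_\alpha^{\delta_i}-\xdag\| .
\]
Since $T_m\lesssim\delta_i$, and since $\varphi(\delta)/\sqrt{\log(1/\delta)}$ decays more slowly than every power of $\delta$, Item (b) follows.
\end{proof}

The advantage of $q<1$ in Theorems~\ref{thm:haar} and \ref{thm:severe} refers to coefficients whose moduli equal $c_k$. It is not asserted for all solutions with $|\xdag_k|\le c_k$, because \eqref{eq:lin} uses the actual size of the large coefficients.

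\section{Extension to weighted penalties}\label{sec:weights}

Penalties of Besov type involve weights, and \cite{AHR13} treats
\[
\Reg(x)=\|x\|_{q,w}^q:=\sum_kw_k|x_k|^q .
\]
Suppose that $1\le w_1\le w_2\le\dots$, that $w_{2k}\le Dw_k$ for all $k$, and that $\sum_kw_kc_k^q<\infty$. We redefine
\[
T_n^q=\sum_{k\ge n}w_kc_k^q,\qquad W_n^2=\sum_{k\le n}w_k^2c_k^{2q-2},\qquad M_n=W_nT_n^{1-q}.
\]
In Definition~\ref{def:rho}, for $\varepsilon>0$, we replace $\|(I-P_n)h\|$ by the possibly infinite quantity
\begin{equation}\label{eq:wtail}
|h|_n:=\bigg(\int_0^\infty\Big(\sum_{k>n,\ w_k>s}\langle h,u_k\rangle^2\Big)^{q/2}ds\bigg)^{1/q}.
\end{equation}
For $w_k=1$ nothing changes.

\begin{theorem}\label{thm:weights}
For such weights and with these definitions, Theorem~\ref{thm:main} remains true, where the last assertion of Item (i) holds for $\|\cdot\|_{q,w}$ provided that $M_n\gtrsim w_n^{1/q}n^\theta$. The assertions of Corollary~\ref{cor:exact} on $E$ remain true if {\rm(a)} is replaced by $w_k\asymp k^\omega$ and $c_k\asymp k^{-\mu}$ with $\omega\ge0$ and $\mu>(1+\omega)/q$. In this case they also hold for $\|x-\xdag\|_{q,w}$.
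\end{theorem}

\begin{proof}
We indicate all changes. The quantity $|h|_n$ dominates $\|(I-P_n)h\|$, is non-increasing in $n$, vanishes on $V_n$ and does not increase under truncation of $h$. Hence Lemma~\ref{lem:rho}~(b) persists, and \eqref{eq:h} holds with $|h|_l$ in place of $\|(I-P_l)h\|$.

For the upper bound put $H_m=\sum_{k>m}w_k|h_k|^q$. Then \eqref{eq:split} holds with $w_kc_k^{q-1}$ in place of $c_k^{q-1}$. We claim that $|h|_{2m}^q\le DH_m$ for $v\in\B$. The set $I_s=\{k>m:w_k>s\}$ is either empty or of the form $\{k>j\}$. If $k>2m$ and $w_k>Ds$, then $\lceil k/2\rceil\in I_s$, and so $k>2j$. Thus the integrand of $|h|_{2m}^q$ at the point $Ds$ vanishes if $I_s$ is empty, and otherwise it is at most
\[
\|(I-P_{2j})h\|^q\le\|(I-Q_j)h\|^q\le\sum_{k\in I_s}|h_k|^q .
\]
Integration over $s$ proves the claim. Consequently \eqref{eq:head} holds once $\Lambda$ is multiplied by $D^{1/q}$. The rest of Subsection~\ref{sec:upper} is unchanged, apart from the use of $\|Q_mh\|_{q,w}\le w_m^{1/q}m^\theta\|Q_mh\|$.

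In Lemma~\ref{lem:g} and its proof we replace $c_k^{q-1}$ and $c_k^{q-2}$ by $w_kc_k^{q-1}$ and $w_kc_k^{q-2}$, which are again non-decreasing, and $c_k^q$ by $w_kc_k^q$. In Proposition~\ref{pro:descent} we split the indices $l<k\le J$ into the blocks on which $2^i\le w_k<2^{i+1}$, $i\ge0$. If $k$ is the last index of a block, let $b_k$ be the norm of the component of $h$ in the span of the elements of $u$ from that block. For all other $k$ let $b_k=0$. The part $2^{i-1}\le s<2^i$ of the integral \eqref{eq:wtail} controls the $i$-th block, so that
\[
\sum_kw_kb_k^q\le4|h|_l^q\le4\lambda^qT_n^q .
\]
We now use the numbers $a_k=\big((\eta g_k/2)^2+b_k^2\big)^{1/2}$, $m<k\le J$. They satisfy \eqref{eq:major} with equality for $j=J$, because $\sum_{k\le j}b_k^2\le\|(P_j-P_l)h\|^2$ for $l\le j\le J$, with equality for $j=J$. From $0\le a_k-\eta g_k/2\le b_k$ we get
\[
|c_k-a_k|^q\le(c_k-\eta g_k/2)^q+b_k^q .
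\]
So Proposition~\ref{pro:descent} holds under the condition $\lambda^q\le q\eta/64$, and Items (ii) and (iii) follow as before. Finally, for power weights and power decay we have $T_n\asymp n^{(1+\omega)/q-\mu}$ and $M_n\asymp n^{\theta+\omega/q}$, and the proof of Corollary~\ref{cor:exact} applies.
\end{proof}

\end{document}
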